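# Generosity Tuning from Observed Play: Cutoff, Avalanches and Metastability in the Population Protocol Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-IGT dynamics of Alistarh, Chatterjee, Karrabi and Lazarsfeld tunes the generosity of tit-for-tat agents among $k$ levels. It mixes in $O(kn\log n)$ interactions when a fixed minority of the $n$ agents always defects, but it assumes that each agent learns its partner's strategy type. We ask what happens when an agent sees only the moves that were played.

The dynamics becomes a *self-interacting Ehrenfest process*. For large $k$ and fixed parameters off explicit phase boundaries, it has three regimes. The mixing time is $\Theta(kn)$ in the first, provided $k\gg\log n$. It is $\Theta(n\sqrt k\,e^{Bk}/\min\{n,k\})$ in the second, for an explicit $B>0$, provided $\log n\ll k\ll n^2$. It is $e^{\Theta(kn)}$ in the third. In the second regime we determine the leading constant and the whole total variation profile, which moves continuously from cutoff when $k\ll n$ to an exponential law when $k\gg n$.

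Under an explicit condition on how often games open with defection, a slowdown exponential in $k$ occurs for every fixed expected game length. It occurs under every action-based rule that always lowers generosity against unconditional defectors. When defectors are a minority and games are long enough, a positive floor on generosity restores fast mixing.

## 1 Introduction

In a population protocol, anonymous finite-state agents meet in random pairs and update their states by a common rule [AAD+06]. Alistarh, Chatterjee, Karrabi and Lazarsfeld [ACKL24] brought games into this model. Their agents play a repeated prisoner's dilemma whenever they meet, and some of them adjust how readily they forgive a defection. The resulting *incremental generosity tuning* ($k$-IGT) dynamics exhibits a mild trade-off. With $k$ levels of generosity, its equilibrium error can be $O(1/k)$, while its mixing time grows only linearly in $k$.

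The $k$-IGT rule depends on the partner's strategy type, which a player does not ordinarily see. Section 2.2 of [ACKL24] remarks that, in long games, the type can be inferred from the moves with little effect on the dynamics. We examine this remark and find that it is not uniform in $k$. An unforgiving agent is easily mistaken for a defector, and the mistake makes its partner less forgiving. This feedback can change the mixing time from linear to exponential.

### 1.1 Problem Setting

#### 1.1.1 Repeated Games and Population Structure

We use the setting of [ACKL24]. A game has a first round, and after each round it continues with probability $\delta\in(0,1)$. In a round, a player who cooperates pays $\mathsf c\ge0$ and gives its partner $\mathsf b>\mathsf c$. The $n$ agents are of three types, in fixed fractions $\alpha,\beta,\gamma>0$ that sum to one:

- **AC** agents (fraction $\alpha$) always cooperate.
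- **AD** agents (fraction $\beta$) always defect.
- **GTFT** agents (fraction $\gamma$) cooperate in the first round with probability $s\in[0,1)$. Later they answer cooperation with cooperation, and forgive a defection with probability $g$, their *generosity*.

There are $m=\gamma n$ GTFT agents. Each holds one of $k$ equally spaced generosity values in $[0,\hat g]$, where $0<\hat g<1$.

At each step a uniformly random *initiator* plays one game, and only a GTFT initiator updates its state. As in [ACKL24], the partner's type has probabilities $\alpha,\beta,\gamma$. A GTFT partner is uniform among the other GTFT agents.

#### 1.1.2 Types versus Actions

Under $k$-IGT, the initiator moves one level down after meeting AD and one level up otherwise. Its move does not depend on the other agents' levels, so the process is a weighted Ehrenfest urn with a multinomial stationary distribution. If the initiator must judge its partner by the moves, this independence is lost. Two questions follow.

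- *(Q1): Does the mixing guarantee of $k$-IGT survive when agents observe only actions?*
- *(Q2): When it does not, how long does convergence take, and how abrupt is it?*

### 1.2 Our Contributions

We study the rule that lowers generosity exactly when the partner never cooperated. All parameters other than $n$ and $k$ are fixed.

- **Three mixing regimes** (Theorem 2.4). Off explicit boundaries, the process is *fast*, *activated* or *bistable*. For large $k$, its mixing time is respectively
$$\Theta(kn),\qquad \Theta\!\left(\frac{n\sqrt k\,e^{Bk}}{\min\{n,k\}}\right),\qquad e^{\Theta(kn)}.$$
The first estimate assumes $k\gg\log n$, and the second assumes $\log n\ll k\ll n^2$.

- **An exact limit profile** (Theorem 2.4(ii)). In the activated regime, over the same range of $k$, the rescaled distance to stationarity converges to the tail of $(1-q)\sum_{j\ge0}q^j\xi_j$. The $\xi_j$ are independent standard exponentials, and $q$ is determined by the limit of $k/n$. Cutoff occurs exactly when $k=o(n)$.

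- **Long games do not remove the obstruction** (Theorems 2.5 and 2.6). Suppose $\beta<\frac12<\beta+\gamma(1-s)^2$. For every fixed $\delta<1$ and large $k$, a population started at zero generosity stays ungenerous for $ne^{\Omega(k)}$ interactions. This holds for every action-based rule that always moves down against AD. For $\delta$ near one, the population eventually reaches the same high generosity as under $k$-IGT, and a floor of order $1-\delta$ on generosity removes the delay.

The main technical step concerns the activated regime, in which agents escape from low generosity one at a time. Each escape multiplies the later escape rates by $e^{\Theta(k/n)}$. The fluctuations of the agents left behind also change these rates by a constant factor, so they must be controlled over exponentially long times.

**Structure of Paper.** Section 1.3 reviews related work. Section 2 defines the processes and states the results, and Section 3 lists what remains open. The appendices contain the proofs.

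### 1.3 Related Work

**Repeated games in populations.** The closest work is [ACKL24], which analyzes the type-based dynamics and raises the question of cutoff for its Ehrenfest process. The value of generosity in breaking chains of retaliation is classical [Mol85, NS92]. Dyer et al. [DGG+02] found exponentially slow convergence for a different prisoner's dilemma dynamics on the complete graph.

**Metastability and cutoff.** Fast mixing and exponentially slow collective transitions are well understood for the mean-field Ising model [LLP10]; see [Mon25] for mean-field diffusions. Barrera, Bertoncini and Fernández [BBF09] relate cutoff to exponential escape in birth-and-death chains. Our single-agent estimate is a version of Kramers' formula, for which see [BdH15].

Caputo, Quattropani and Sau [CQS24] exhibit a passage from cutoff to metastability through a "half-cutoff". The intermediate profiles here are different, being continuous. Teyssier [Tey25] constructs chains with arbitrary cutoff profiles.

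**Sequential escapes.** Cascades of escapes in coupled bistable units appear in [ACT17, IK24]. Describing accelerating failure by a pure birth process goes back to fiber-bundle models [Col58, Rou00], where the rates are part of the model. Our limiting random variable is an exponential functional of a Poisson process, studied in [BBY04]. What we add is a derivation of these rates, with their constants, from an interacting chain in a joint limit of many agents and many levels. We also identify the resulting law with the chain's total variation profile.

## 2 Technical Overview

### 2.1 Preliminaries

**Notation.** Put $K=k-1$. An agent at *level* $\ell\in\{0,\dots,K\}$ has generosity $\hat g\ell/K$. We write $x\ll y$ for $x=o(y)$, and $\operatorname{logit}p=\log\frac p{1-p}$.

**Markov chains.** Let $d(t)$ be the total variation distance from the stationary distribution $\pi$ after $t$ steps, maximized over initial states. The mixing time $t_{\rm mix}$ is the first $t$ with $d(t)\le1/4$. There is *cutoff* at $t_n$ if $d(\lfloor xt_n\rfloor)$ tends to $1$ for $x<1$ and to $0$ for $x>1$. Our results hold both for the labelled agents and for the vector of level counts.

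**The limit laws.** With independent standard exponentials $\xi_j$, define
$$S_q=(1-q)\sum_{j\ge0}q^j\xi_j\quad(0\le q<1),\qquad S_1=1 .$$
This variable has mean $1$ and variance $(1-q)/(1+q)$. Its law is continuous in $q\in[0,1]$, and it has a density when $q<1$. The variable $S_0$ is exponential.

### 2.2 Observed $k$-IGT Dynamics

**Definition 2.1 (Observed $k$-IGT).** After a game, a GTFT initiator moves one level up if its partner cooperated in at least one round. Otherwise it moves one level down. Levels are truncated to $\{0,\dots,K\}$.

This agrees with $k$-IGT against AC and AD. Against GTFT it errs with the following probability.

**Proposition 2.2.** *A GTFT agent of generosity $g'$ never cooperates with a GTFT agent of generosity $g$ with probability*
$$\chi(g,g')=(1-s)(1-\delta)\left(1+\frac{\delta(1-s)(1-g')}{1-\delta(1-g)(1-g')}\right).$$
*Both partial derivatives of $\chi$ are negative on $[0,\hat g]^2$, and $\chi(0,0)=(1-s)(1-\delta s)$.*

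For fixed $g'>0$ the error vanishes as $\delta\to1$. At the origin it never falls below $(1-s)^2$, because two unforgiving agents who both open with defection continue to defect. Averaging over partner types, the initiator moves down with probability
$$D(u,v)=\beta+\gamma\,\chi(\hat gu,\hat gv),\tag{1}$$
where $uK$ is its level and $vK$ is the level of a randomly chosen other GTFT agent.

### 2.3 Self-Interacting Ehrenfest Processes

**Definition 2.3 ($D$-Ehrenfest Process).** A *kernel* is a smooth function $D:[0,1]^2\to(0,1)$ with $\partial_1D<0$ and $\partial_2D<0$. The $D$-Ehrenfest process has states $X\in\{0,\dots,K\}^m$. At each step, each agent $i$ is selected with probability $1/n$, where $n=m/\gamma$, and otherwise nothing happens. The selected agent samples $l\ne i$ uniformly. It moves down with probability $D(X_i/K,X_l/K)$ and up otherwise, with truncation.

Two integrals classify these processes:
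$$\Delta_0=\int_0^1\operatorname{logit}D(u,0)\,du,\qquad \Delta_1=\int_0^1\operatorname{logit}D(u,1)\,du<\Delta_0 .$$
If $\Delta_0<0$, an agent spends most of its time near the top even when all the others are held at the bottom. If $\Delta_1>0$, it stays near the bottom even when the others are held at the top. We call the kernel

- **fast** if $D(0,0)<\frac12$;
- **activated** if $D(0,0)>\frac12$ and $\Delta_0<0$;
- **bistable** if $\Delta_1<0<\Delta_0$.

When $\Delta_1>0$, reflecting the levels gives the kernel $1-D(1-u,1-v)$, whose first integral is negative. Up to reflection, the list is therefore complete apart from the boundaries $D(0,0)=\frac12$ and $\Delta_0=0$.

#### 2.3.1 The constants of the activated regime

Write $p=D(0,0)$ and $\varphi(u)=\operatorname{logit}D(u,0)$. Let $u_*\in(0,1)$ be the unique zero of $\varphi$, and define
$$B=\int_0^{u_*}\varphi(u)\,du,\qquad I(\psi)=\int_0^{u_*}\frac{\psi(u)\,du}{D(u,0)(1-D(u,0))}.$$
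Further set
$$\bar\ell=\frac{1-p}{2p-1},\qquad \psi_0(u)=-\bar\ell\,\partial_2D(u,0),\qquad \psi_1(u)=D(u,0)-D(u,1),\qquad \kappa=I(\psi_1).$$
Here $B$ is the barrier that one agent must cross, and $\bar\ell$ is the mean level of the agents waiting below it. The functions $\psi_0$ and $\psi_1$ describe the help received from waiting agents and from escaped agents. Finally, let
$$H=\frac1{2p-1}\sqrt{\frac p{1-p}}\sqrt{\frac{2\pi K}{|\varphi'(u_*)|}}\;e^{BK-I(\psi_0)},\qquad t_*=\frac{H}{m\,(1-e^{-\kappa K/m})}.\tag{2}$$

#### 2.3.2 Mixing times and limit profiles

**Theorem 2.4.** *Fix a kernel $D$ and $\gamma\in(0,1]$.*

*(i) Suppose $D$ is fast, $m\to\infty$ and $\log m\ll K$. Then the process has cutoff at*
$$nK\int_0^1\frac{du}{1-2D(u,u)}.$$

*(ii) Suppose $D$ is activated, $m\to\infty$, $\log m\ll K\ll m^2$, and $K/m\to\theta\in[0,\infty]$. Put $q=e^{-\kappa\theta}$. Then*
$$d(\lfloor x\,nt_*\rfloor)\longrightarrow\Pr(S_q>x)$$
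*for every $x>0$, except possibly $x=1$ when $\theta=0$.*

*(iii) Suppose $D$ is bistable. There are $c,C,K_0>0$ such that $e^{cKm}\le t_{\rm mix}\le e^{CKm}$ for all $K\ge K_0$ and $m\ge2$.*

*For fast and activated kernels, $\mathbb E_\pi[K-X_i]=O(1)$ uniformly in $K$ and $m$.*

By passing to subsequences, part (ii) gives $t_{\rm mix}=\Theta(nt_*)$ throughout its range, with cutoff if and only if $K=o(m)$. In that case $t_{\rm mix}\sim nH/(\kappa K)$. The time is exponential in $k$, yet it is predictable to first order. When $K\gg m$, the profile is $e^{-x}$.

**Proof sketch of Theorem 2.4.** The process is monotone, so it suffices to follow the copies started at the bottom and at the top. In the fast regime, the lower copy climbs along an ordinary differential equation. In the bistable regime, each copy is held in place by comparison with independent walks.

In the activated regime, suppose that $j$ agents have reached the top. A waiting agent then moves down with probability about $D(u,0)-\psi_0(u)/K-(j/m)\psi_1(u)$. Its escape rate is about $e^{\kappa Kj/m}/H$, and summing the waiting times gives $S_q$. To justify this, we divide time into windows and bound the escapes from both sides by independent trials. Once every agent has escaped, the two copies coalesce quickly. The proofs are in Appendices A–C.

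### 2.4 Mixing Properties of Observed $k$-IGT

Theorem 2.4 applies to the kernel (1), and all three regimes occur.

**Theorem 2.5.** *Consider observed $k$-IGT with $\beta<\frac12$.*

*(i) If $\beta+\gamma(1-s)^2<\frac12$, its kernel is fast for all $\delta$ close enough to one.*

*(ii) If $\beta+\gamma(1-s)^2>\frac12$, its kernel is activated for all $\delta$ close enough to one, and $B=\Theta(1-\delta)$ as $\delta\to1$.*

*(iii) Its kernel is bistable for an open set of parameters, including $\beta=\frac13$, $\gamma=0.65$, $s=0$, $\delta=0.9$, $\hat g=\frac12$.*

*(iv) If the levels are instead spread evenly over $[g_0,\hat g]$, with $\frac{2\gamma(1-\delta)}{1-2\beta}<g_0<\hat g$, the kernel is fast.*

A better inference from the same moves does not remove the slowdown. An *action-based rule* moves the initiator one level up or down, as a possibly randomized function of its level and the moves of the game. Call it *faithful* if it always moves down against AD.

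**Theorem 2.6.** *Suppose $\beta+\gamma(1-s)^2>\frac12$, and fix any $\delta\in(0,1)$. There is $c>0$ such that the following holds for every faithful rule, all large $k$ and all $m\ge2$. If all GTFT agents start at generosity zero, then with probability at least $1-e^{-ck}$ their average generosity stays below $\hat g/4$ for the first $ne^{ck}$ interactions.*

### 2.5 Convergence to an Approximate Distributional Equilibrium

Let $f(g,S)$ be the expected total payoff of generosity $g$ against strategy $S$. A distribution $\mu$ over the $k$ generosity values induces a distribution $\hat\mu$ over the whole population. Following [ACKL24], $\mu$ is an $\varepsilon$-approximate *distributional equilibrium* if
$$\operatorname{gap}(\mu):=\max_g\,\mathbb E_{S\sim\hat\mu}f(g,S)-\mathbb E_{g\sim\mu,\,S\sim\hat\mu}f(g,S)\le\varepsilon,$$
where the maximum is over the $k$ values.

**Corollary 2.7.** *Assume $\gamma(1-s)(1-\delta)\big(\mathsf b\delta(1-\hat g)-\mathsf c\big)>\beta\mathsf c$. If the kernel (1) is fast or activated, then the expected stationary gap of observed $k$-IGT is $O(1/k)$. So is the gap of its mean stationary distribution. In the setting of Theorem 2.6, the gap is $\Omega(1)$ throughout the first $ne^{ck}$ interactions, with probability at least $1-e^{-ck}$.*

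In the setting of Theorem 2.5(ii), and under this payoff condition, the accuracy $1/k$ therefore survives the loss of type information. The worst-case time needed to reach it becomes exponential in $k$.

## 3 Discussion

For fixed game length, refining the generosity scale can make a population exponentially slower to leave a state of mutual distrust. Our results concern large $k$ at fixed $\delta$, and do not address $\delta\to1$ at fixed $k$. The lower bounds use an unfavorable initial state, as the definition of mixing time allows.

We have not treated the phase boundaries, sharp estimates for $k=O(\log n)$, or the activated profile beyond $k\ll n^2$. In the bistable regime, the constant in the exponent is open, as is the question of which phase carries the stationary mass.

## References

[AAD+06] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing* 18, 2006.

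[ACKL24] D. Alistarh, K. Chatterjee, M. Karrabi, J. Lazarsfeld. Game dynamics and equilibrium computation in the population protocol model. *PODC*, 2024. arXiv:2307.07297.

[ACT17] P. Ashwin, J. Creaser, K. Tsaneva-Atanasova. Fast and slow domino regimes in transient network dynamics. arXiv:1701.06148, 2017.

[BBF09] J. Barrera, O. Bertoncini, R. Fernández. Abrupt convergence and escape behavior for birth and death chains. *J. Stat. Phys.* 137, 2009.

[BBY04] J. Bertoin, P. Biane, M. Yor. Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.

[BdH15] A. Bovier, F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

[Col58] B. D. Coleman. Statistics and time dependence of mechanical breakdown in fibers. *J. Appl. Phys.* 29, 1958.

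[CQS24] P. Caputo, M. Quattropani, F. Sau. Repeated block averages: entropic time and mixing profiles. arXiv:2407.16656, 2024.

[DGG+02] M. Dyer, L. A. Goldberg, C. Greenhill, G. Istrate, M. Jerrum. Convergence of the iterated prisoner's dilemma game. *Combin. Probab. Comput.* 11, 2002.

[IK24] H. Ishii, H. Kori. Diffusive coupling facilitates and impedes noise-induced escape in interacting bistable elements. arXiv:2401.10489, 2024.

[LLP10] D. A. Levin, M. J. Luczak, Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Relat. Fields* 146, 2010.

[LP17] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

[Mol85] P. Molander. The optimal level of generosity in a selfish, uncertain environment. *J. Conflict Resolution* 29, 1985.

[Mon25] P. Monmarché. Long-time propagation of chaos and exit times for metastable mean-field particle systems. arXiv:2503.00157, 2025.

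[NS92] M. A. Nowak, K. Sigmund. Tit for tat in heterogeneous populations. *Nature* 355, 1992.

[Rou00] S. Roux. Thermally activated breakdown in the fiber-bundle model. *Phys. Rev. E* 62, 2000.

[Tey25] L. Teyssier. Every cutoff profile is possible. arXiv:2509.23069, 2025.

## A Details on the Coupling

Positive constants $c,C$ may change from line to line. They depend only on the kernel and on fixed auxiliary parameters.

### A.1 Clocks and comparison

We work in continuous time. Each agent has an independent rate-one Poisson clock on $\mathbb R$, whose rings carry independent uniform marks in $[0,1]$. The *field* of agent $i$ is
$$F_i(u)=\frac1{m-1}\sum_{l\ne i}D(u,X_l/K).$$
At a ring, the agent moves down if the mark is at most $F_i(X_i/K)$, and up otherwise. With $|X|=\sum_lX_l$ and $L=\max\{1,\sup|\partial_2D|\}$,
$$D(u,0)-\frac{L|X|}{K(m-1)}\le F_i(u)\le D(u,0).\tag{3}$$

An idle clock of rate $n-m$ supplies the remaining steps. The number of steps by time $t$ is then Poisson with mean $nt$. Statements that an event has or has not occurred by a large time $t$ therefore transfer to $(1+o(1))nt$ steps.

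For a function $a:[0,1]\to(0,1)$, an *$a$-walk on clock $i$* follows the same rule with $a$ in place of $F_i$.

**Lemma A.1.** *Let $Z,Z'$ be walks on the same clock, in possibly time-dependent fields $a\ge a'$, one of which is nonincreasing in $u$. Then the relation $Z\le Z'$ is preserved.*

*Proof.* If $Z\le Z'$, then $a(Z/K)\ge a'(Z'/K)$. So whenever $Z$ moves up, $Z'$ does too. A downward move of $Z$ cannot break the order. ∎

From now on, $X$ starts with all agents at $0$ and $X'$ starts with all agents at $K$. By Lemma A.1, every other copy lies between them. Thus $d(t)$ is at most the probability that $X$ and $X'$ have not coalesced after $t$ steps.

We also use a union bound over rings. For a process driven by the $m$ clocks,
$$\Pr(\text{it visits }E\text{ during an interval of length }T)\le(1+mT)\sup_t\Pr(\text{at time }t\text{ it is within one move of }E),\tag{4}$$
where the supremum is over that interval.

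### A.2 Walks in a fixed field

For an $a$-walk put $U(\ell)=\sum_{j=1}^\ell\operatorname{logit}a(j/K)$, and let $\tau_\ell$ be the hitting time of $\ell$. The standard birth-and-death formulas [LP17] for the stationary law and for hitting are
$$\nu(\ell)\propto\frac{e^{-U(\ell)}}{1-a(\ell/K)},\qquad h(\ell):=\mathbb E_0\tau_\ell=\sum_{0\le i\le j<\ell}\frac{e^{U(j)-U(i)}}{1-a(i/K)},\qquad \Pr\nolimits_\ell(\tau_0<\tau_K)=\frac{\sum_{j=\ell}^{K-1}e^{U(j)}}{\sum_{j=0}^{K-1}e^{U(j)}}.\tag{5}$$
A walk from $0$ passes through every level below $\ell$ on its way to $\ell$. Restarting after each interval of length $t$ therefore gives $h(\ell)\le t/\Pr_0(\tau_\ell\le t)$, that is,
$$\Pr\nolimits_0(\tau_\ell\le t)\le t/h(\ell).\tag{6}$$

Suppose $a$ is fixed, smooth and nonincreasing, and let $\Delta=\int_0^1\operatorname{logit}a$. The function $u\mapsto\int_0^u\operatorname{logit}a$ is concave, so it is at least $u\Delta$. Hence
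$$\nu(\ell)\le Ce^{-\Delta\ell}\ \text{ if }\Delta>0,\qquad \nu(\ell)\le Ce^{-|\Delta|(K-\ell)}\ \text{ if }\Delta<0.\tag{7}$$

### A.3 Coalescence

Assume $\Delta_0<0$, which holds for fast and for activated kernels. Let $Y_i$ be independent stationary $D(\cdot,0)$-walks, with $Y_i$ on clock $i$. Say that agent $i$ *escapes* when $X_i$ first reaches $K$, and let $\rho_j$ be the time of the $j$th escape.

By (3) and Lemma A.1, $X_i\ge Y_i$ after agent $i$ escapes, and $X_i'\ge Y_i$ always. In particular $\pi$ dominates the law of $Y$, and (7) gives $\mathbb E_\pi[K-X_i]=O(1)$. This proves the last assertion of Theorem 2.4.

**Lemma A.2.** *If $\Delta_0<0$, $m\to\infty$ and $\log m\ll K$, there is $C_0$ such that, uniformly in $t$,*
$$\Pr\big(\rho_m\le t,\ X\ne X'\text{ at time }t+C_0\log(mK)\big)\to0 .$$

*Proof.* Choose $\eta>0$ with $p'=D(1-\eta,0)<\frac12$. Choose $z\in(0,|\Delta_0|)$ with $p'e^z+(1-p')e^{-z}=1-2c_0$ for some $c_0>0$. Define
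$$\Psi=\sum_i\mathbf 1\{X_i\ne X_i'\}\,e^{z(K-X_i)}.$$
Then $\sum_i(X_i'-X_i)\le\Psi/z$. After time $\rho_m$ we have $Y\le X\le X'$. Suppose also that
$$\min_iY_i\ge(1-\eta)K,\qquad \sum_ie^{z(K-Y_i)}\le c_1Km,\tag{8}$$
for a small constant $c_1$.

An agent with $X_i\neq X_i'$ has $X_i<K$ and moves down with probability at most $p'$. Its term in $\Psi$ thus has drift at most $-2c_0$ times itself. An agent with $X_i=X_i'$ separates at rate at most $L\Psi/(zK(m-1))$, and then adds at most $e^ze^{z(K-Y_i)}$ to $\Psi$. For small $c_1$, the total drift is at most $-c_0\Psi$.

Under (8) we have $\Psi\le c_1Km$, and $\Psi\ge1$ until coalescence. Stopping when (8) fails, we see that the probability that (8) persists for time $C_0\log(mK)$ without coalescence is $o(1)$ for large $C_0$.

The first condition in (8) persists with probability $1-o(1)$, by (4) and (7). For the second, the expected supremum of $e^{z(K-Y_i)}$ over a unit interval is bounded, by (7) and the Poisson tail of the number of rings. By Markov's inequality, this condition fails with probability $O(\log(mK)/K)=o(1)$. ∎

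## B Details on the Fast and Bistable Regimes

### B.1 Proof of Theorem 2.4(i)

Let $p=D(0,0)<\frac12$. The solution of $\dot u=1-2D(u,u)$, $u(0)=0$, reaches $1$ at time $t_0=\int_0^1du/(1-2D(u,u))$. Until the first escape,
$$X_i(t)=\int_0^t\big(1-2F_i(X_i/K)\big)\,dt'+M_i(t)+R_i(t).$$
Here $M_i$ is a martingale with unit jumps at rate one, and $R_i$ counts the downward moves blocked at $0$.

Since $X_i$ dominates the walk in the constant field $p$, each such move is also blocked for that walk. Hence $R_i$ has a geometric tail. For fixed $\varepsilon>0$, the exponential martingale inequality then shows that $|M_i|+R_i\le\varepsilon K$ up to time $t_0K$, except with probability $e^{-cK}$. A union bound over the agents and Gronwall's inequality give, for every fixed $\eta>0$,
$$\sup_{t\le t_0-\eta}\max_i|X_i(Kt)/K-u(t)|\to0\quad\text{in probability}.$$

Up to time $(t_0-\eta)K$, all levels are therefore at most $(1-c\eta)K$ with probability $1-o(1)$. Such states have vanishing stationary probability, which proves the lower bound.

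At that time all levels are also at least $(1-C\eta)K$. By comparison with the constant field $p$, each agent escapes within a further time $O(\eta K)$, except with probability $e^{-cK}$. Lemma A.2 gives coalescence after another $o(K)$ time. Letting $\eta\to0$ proves the upper bound. ∎

### B.2 Proof of Theorem 2.4(iii)

Choose $\eta\in(0,\frac14)$ so small that $a=D(\cdot,0)-2L\eta$ is positive and $\Delta=\int_0^1\operatorname{logit}a>0$. Let $W_i$ be independent stationary $a$-walks on the agents' clocks. By (3), $X\le W$ up to the first time that $|X|>\eta Km$. By (7), for large $K$,
$$\Pr(|W|\ge\eta Km-1)\le C^me^{-\Delta\eta Km/2}\le e^{-3cKm}.$$
By (4), $|X|\le\eta Km$ up to time $2e^{cKm}$ with probability at least $0.99$. Reflection gives $|X'|\ge\frac34Km$ over a period of the same form. During the shorter of these periods the two laws are more than $\frac12$ apart, which proves the lower bound.

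For the upper bound, consider a time interval of length $K$. With probability at least $((1-D(0,0))/e)^{Km}$, every clock rings exactly $K$ times and every mark exceeds $D(0,0)$. All copies then finish at the top. The expected coalescence time is thus at most $e^{CKm}$. ∎

## C Details on the Activated Regime

Assume the hypotheses of Theorem 2.4(ii). Put $N=\min\{m,K\}$. These hypotheses give $\log m+K/m=o(N)$ and $\log K=O(\log m)$. Define $\omega$ and $T$ by
$$\log\omega=\sqrt{N(\log m+K/m)},\qquad T=\omega^2 .$$
Then
$$m,\ K,\ e^{K/m}=\omega^{o(1)},\qquad \omega=e^{o(N)},\qquad t_*=\Theta(H/N).\tag{9}$$

### C.1 Escape of a single walk

**Lemma C.1.** *Let $a=D(\cdot,0)-\psi/K$, where $\|\psi\|_{C^1}\le C\log K$. Uniformly in $\psi$,*
$$\Pr\nolimits_0(\tau_K\le T)=(1+o(1))\,\frac TH\,e^{I(\psi)-I(\psi_0)} .$$

*Proof.* Let $V(u)=\int_0^u\varphi$. The trapezoidal rule gives
$$U(\ell)=KV(\ell/K)+\frac{\varphi(\ell/K)-\varphi(0)}2-\int_0^{\ell/K}\frac{\psi(u)\,du}{D(u,0)(1-D(u,0))}+O\!\Big(\frac{\log^2K}K\Big).$$
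In particular, $e^{U(\ell)}$ equals $e^{KV(\ell/K)}$ up to a factor $K^{O(1)}$.

The function $V$ is strongly concave, with $V(0)=0$ and maximum $V(u_*)=B$. Hence, for $u\le v$,
$$V(v)-V(u)\le B-cu-c(v-u_*)^2 .$$
In the sum (5) for $h(K)$, we may therefore keep only the terms with $i\le K^{1/10}$ and $|j-u_*K|\le K^{3/5}$. On this range the sum factors. The sum over $i$ is geometric and is asymptotic to $p/((1-p)(2p-1))$. The sum over $j$ is Gaussian and is asymptotic to
$$\sqrt{\frac{1-p}p}\sqrt{\frac{2\pi K}{|\varphi'(u_*)|}}\;e^{BK-I(\psi)} .$$
Thus $h(K)=(1+o(1))He^{I(\psi_0)-I(\psi)}$.

It remains to show that (6) is asymptotically an equality at time $T$. For the walk $Z$, the process $h(Z_t)-t$ is a martingale until $\tau_K$. So
$$\mathbb E[T\wedge\tau_K]=h(K)\Pr(\tau_K\le T)+\mathbb E[h(Z_T);\,\tau_K>T].$$
The left side is $(1-o(1))T$, by (6). Reversibility gives
$$\Pr\nolimits_0(Z_T=\ell,\ \tau_K>T)\le\frac{\nu(\ell)}{\nu(0)}\Pr\nolimits_\ell(\tau_0<\tau_K).$$
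Up to factors $K^{O(1)}$, the ratio $\nu(\ell)/\nu(0)$ is $e^{-KV(\ell/K)}$, and (5) gives the following bounds.

- For $\ell\le u_*K$, $h(\ell)$ is at most $e^{KV(\ell/K)}$.
- For $\ell>u_*K$, $h(\ell)$ is at most $e^{BK}$, and $\Pr_\ell(\tau_0<\tau_K)$ is at most $e^{KV(\ell/K)-BK}$.

Therefore $\mathbb E[h(Z_T);\tau_K>T]\le K^{O(1)}=o(T)$. ∎

### C.2 Windows and comparison walks

Fix $\varepsilon\in(0,\frac12)$, $\Lambda\ge1$ and $\bar x\ge1$. *Window $w$* is the interval $[wT,(w+1)T)$. We consider only the windows that meet $[0,\bar xt_*]$, of which there are $O(H/T)$. With a large constant $A\ge 1$, chosen below, put
$$J=\lceil\Lambda m/K\rceil,\qquad M=(A+\Lambda)(m+K),\qquad \zeta=\frac{LM}{K(m-1)} .$$
Note that $J=o(m)$, $M=o(Km)$, $\zeta\to0$ and $1\le\zeta K=O(1+K/m)$.

Let $\sigma$ be the first time that $|X|>M$. Before $\sigma$, all fields lie between $D(\cdot,0)-\zeta$ and $D(\cdot,0)$. In addition to $Y_i$, we run the following walks on clock $i$.

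- $Z_i$ is a $D(\cdot,0)$-walk started from $0$ at time $0$. Thus $X_i\ge Z_i$ always.
- $W_i^w$ is a $(D(\cdot,0)-\zeta)$-walk started from $0$ at time $wT-\omega$, and run to the end of window $w$.
- For $0\le j<m$, let $y_j=\min\{Kj/m,\ (6/\kappa)\log K\}$. The *trial* $(i,w,j,\pm)$ is the walk started from $0$ at time $wT$ in the field
$$a_j^\pm=D(\cdot,0)-(1\pm\varepsilon)\,\frac{\psi_0+y_j\psi_1}K .$$

A trial *succeeds* if it reaches $K$ within window $w$. By Lemma C.1, its success probability is
$$r_j^\pm=(1+o(1))\,\frac TH\exp\big(\pm\varepsilon I(\psi_0)+(1\pm\varepsilon)\kappa y_j\big),\tag{10}$$
uniformly in $j$.

**Lemma C.2.** *The walk $W=W_i^w$ reaches $K$ within time $t$ of its start with probability at most $t\,\omega^{o(1)}/H$. Throughout its run,*
$$\Pr(W\ge\ell)\le Ce^{-c\ell}\ \text{ for all }\ell,\qquad \mathbb EW\le\bar\ell+o(1).$$
*For large $m$, these constants $c,C$ do not depend on $A$ or $\Lambda$.*

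*Proof.* Lowering the field by $\zeta$ changes $U$ by $O(\zeta K)$. The first claim follows from (5), (6) and (9).

Since $\zeta\to0$, the field is at least $\frac12+c$ on $[0,u_*/2]$. By (6), the walk reaches level $\lfloor u_*K/2\rfloor$ during its run with probability at most $e^{-cK}$. Until then it is dominated by the stationary walk truncated at that level. This stationary law has a uniformly exponential tail. It converges to the geometric law with ratio $(1-p)/p$, whose mean is $\bar\ell$. ∎

Choose $\varepsilon'>0$ to be a small constant multiple of $\varepsilon$. Then choose a constant $R$ such that
$$\mathbb E\min\{Z_l(t),R\}\ge(1-\varepsilon'/2)\bar\ell\qquad\text{for all }t\ge T\text{ and all large }m .$$
To see that $R$ exists, note that $Z_l(t)$ is stochastically increasing in $t$. For fixed $t$, it converges as $K\to\infty$ to the walk on $\mathbb N$ in the constant field $p$. That walk tends to the same geometric law as $t\to\infty$.

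For $w\ge1$, call the pair $(i,w)$ *regular* if, throughout window $w$,
$$\sum_{l\ne i}W_l^w\le(1+\varepsilon')\bar\ell m,\qquad \max_{l\ne i}W_l^w\le\varepsilon'K,\tag{11}$$
$$\sum_{l\ne i}\min\{Z_l,R\}\ge(1-\varepsilon')\bar\ell m,\qquad \min_{l\ne i}Y_l\ge(1-\varepsilon')K.\tag{12}$$
Regularity is independent of clock $i$. The two sums have independent terms, so Chernoff bounds apply to them. Together with Lemma C.2, (4), (7) and (9), this shows that $(i,w)$ is irregular with probability at most $e^{-cN}$.

Irregular windows may well occur, since there are exponentially many windows. We need only that they do not coincide with an escape.

### C.3 Exceptional events

**Lemma C.3.** *If $A$ is large enough, then with probability $1-o(1)$ none of the following happens in the windows considered.*

- *(E1) Before $\sigma$, some agent avoids both $0$ and $K$ for an interval of length $\omega$.*
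- *(E2) For some $w$, the sum $\sum_iW_i^w$ exceeds $A(m+K)$.*
- *(E3) Two walks $W_i^w$ with the same $w$ reach $K$; or some $W_i^w$ reaches $K$ before time $wT+\omega$; or some $W_i^0$ reaches $K$.*
- *(E4) For some irregular $(i,w)$, either $W_i^w$ reaches $K$ or a trial of agent $i$ in window $w$ succeeds.*

*Proof.* For (E1), let $z=10\zeta$ and $G(\ell)=\cosh(z(\ell-u_*K))$. When $0<X_i=\ell<K$, the drift of $G(X_i)$ is
$$(\cosh z-1)G(\ell)+\big(1-2F_i(\ell/K)\big)\sinh z\,\sinh(z(\ell-u_*K)).$$
The second term is nonnegative for $\ell\ge u_*K$. For $\ell<u_*K$ and before $\sigma$, we have $1-2F_i\le2\zeta$, so this term is at least $-40\zeta^2G(\ell)$. The first term is at least $50\zeta^2G(\ell)$. The drift is therefore at least $10\zeta^2$.

From any state, the expected time until the agent hits $\{0,K\}$ or $\sigma$ occurs is thus at most $e^{10\zeta K}/(10\zeta^2)=\omega^{o(1)}$. By iterating Markov's inequality, this time exceeds $\omega/2$ with probability at most $\exp(-\omega^{1-o(1)})$. A union bound over agents and starting times in $(\omega/2)\mathbb N$ excludes (E1).

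By Lemma C.2 and (4), the probability of (E2) is at most $H\omega^{O(1)}C^me^{-cA(m+K)}$. This tends to zero when $A$ is large.

By Lemma C.2 and independence of the clocks, the probability of (E3) is at most
$$O\Big(\frac HT\Big)\left[\Big(\frac{mT\omega^{o(1)}}H\Big)^2+\frac{m\,\omega^{1+o(1)}}H\right]+\frac{mT\omega^{o(1)}}H=o(1).$$

For (E4), fix $(i,w)$. By Lemma C.2 and (10), one of the listed walks on clock $i$ reaches $K$ with probability at most $T\omega^{o(1)}/H$. This event is independent of regularity. Summing over $i$ and $w$ gives $\omega^{o(1)}e^{-cN}=o(1)$. ∎

### C.4 Escapes and trials

**Lemma C.4.** *Outside the exceptional events, the following hold in the windows considered.*

*(a) $|X|\le M$ at all times before $\rho_J$.*

*(b) Among the first $J$ escapes, none occurs in window $0$ and no two occur in the same window. If agent $i$ makes escape number $j+1\le J$ in window $w$, then trial $(i,w,j,+)$ succeeds.*

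*(c) Suppose $w\ge1$, exactly $j$ agents have escaped by time $wT$, and $i$ is not among them. If trial $(i,w,j,-)$ succeeds, then $i$ escapes in window $w$.*

*Proof.* Let $t\le\sigma$ lie in window $w$, and suppose that agent $i$ has not escaped before $t$. Since (E1) fails, it visited $0$ during $[t-\omega,t]$; if $t<\omega$, use time $0$. At that visit it was at or below $W_i^w$. Lemma A.1 then gives
$$X_i(t)\le W_i^w(t).\tag{13}$$

(a) If $\sigma<\rho_J$, then (13) and the failure of (E2) give $|X(\sigma)|\le(J-1)K+A(m+K)\le M$. This contradicts the definition of $\sigma$.

(b) Suppose agent $i$ makes escape number $j+1\le J$ at time $t$ in window $w$. By (a), $t\le\sigma$, so $W_i^w(t)=K$ by (13). The failure of (E3) gives the first two assertions, and also $t\ge wT+\omega$. Hence the agent visited $0$ during $[wT,t)$, and exactly $j$ agents had escaped throughout this interval.

Since (E4) fails, $(i,w)$ is regular. Apply (11) and (13) to the agents that have not escaped, and bound the others by $K$. Taylor's formula in the second argument of $D$ gives, during $[wT,t)$,
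$$D(u,0)-F_i(u)\le\frac1{m-1}\Big(j\psi_1(u)+(1+C\varepsilon')\frac mK\psi_0(u)\Big)\le(1+\varepsilon)\frac{\psi_0(u)+y_j\psi_1(u)}K .$$
Here we used that $\psi_0$ is bounded away from zero, and that $y_j=Kj/m$ for $j<J$. Thus $F_i\ge a_j^+$. From the visit to $0$ onward, the trial dominates $X_i$, so the trial succeeds.

(c) Again $(i,w)$ is regular. Put
$$j'=\min\big\{j,\ \lceil(6/\kappa)(m/K)\log K\rceil\big\}.$$
Then $j'=o(m)$ and $Kj'/m\ge y_j$. Choose $j'$ of the escaped agents. Each satisfies $X_l\ge Y_l\ge(1-\varepsilon')K$ throughout the window. For every other agent, use $X_l\ge\min\{Z_l,R\}$. Removing the chosen agents from the sum in (12) loses at most $Rj'=o(m)$. Therefore
$$D(u,0)-F_i(u)\ge\frac{1-C\varepsilon'}{m-1}\Big(j'\psi_1(u)+\frac mK\psi_0(u)\Big)\ge(1-\varepsilon)\frac{\psi_0(u)+y_j\psi_1(u)}K .$$
Thus $F_i\le a_j^-$, and $X_i$ dominates the trial. ∎

### C.5 Proof of Theorem 2.4(ii)

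We define two counters, both equal to zero at the start of window $1$. Each increases by at most one per window.

The *upper counter*, at value $j<J$, increases if any of the $m$ trials $(i,w,j,+)$ succeeds. By Lemma C.4(b) and induction on windows, it is at least the number of escapes until it reaches $J$.

The *lower counter*, at value $j<m$, designates $m-j$ agents at the start of the window. If exactly $j$ agents have escaped, it designates those that have not. Otherwise it designates the first $m-j$ agents. It increases if the trial $(i,w,j,-)$ of a designated agent succeeds. By Lemma C.4(c) and induction, it never exceeds the number of escapes.

Trials use only the clocks within their own window. The numbers of windows $G_j^\pm$ that a counter spends at its successive values are therefore independent geometric variables. Their parameters are $1-(1-r_j^+)^m$ and $1-(1-r_j^-)^{m-j}$, respectively. Outside the exceptional events, and with all times truncated at $\bar xt_*$,
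$$\rho_J\ge T\sum_{j<J}G_j^+,\qquad \rho_m\le T+T\sum_{j<m}G_j^- .\tag{14}$$

A geometric variable with parameter $1-e^{-\lambda}$ has the law of $\lceil\xi/\lambda\rceil$, with $\xi$ standard exponential. The total rounding error in (14) is at most $(m+1)T=o(t_*)$.

Put $q_m=e^{-\kappa K/m}$, so that $t_*=H/(m(1-q_m))$. By (10) and $J=o(m)$, the terms with $j<J$ in either sum of (14), divided by $t_*$, add up to
$$(1+o(1))\,e^{O(\varepsilon\Lambda)}\,(1-q_m)\sum_{j<J}q_m^j\xi_j+o(1).$$
Extending this series to all $j\ge0$ adds a variable of mean $q_m^J\le e^{-\kappa\Lambda}$, and gives $S_{q_m}$.

Apart from rounding, the remaining terms in the bound for $\rho_m/t_*$ have total mean at most
$$C(1-q_m)\sum_{j=J}^{m-1}\frac m{m-j}\,e^{-\kappa y_j/2},$$
where $C$ does not depend on $\varepsilon$ or $\Lambda$. The indices with $y_j=Kj/m$ satisfy $j=o(m)$, and they contribute at most $Ce^{-\kappa\Lambda/2}$. The other indices have $e^{-\kappa y_j/2}=K^{-3}$. Since $m(1-q_m)\le\kappa K$, they contribute $O(K^{-2}\log m)=o(1)$.

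Now $S_{q_m}\to S_q$ in distribution. Let $x<\bar x$ be a continuity point of its law. Take $m\to\infty$, then $\varepsilon\to0$, then $\Lambda\to\infty$. Using Lemma C.4(a) and $M=o(Km)$, we obtain
$$\liminf\Pr\big(|X(t)|<Km/2\text{ for all }t\le xt_*\big)\ge\Pr(S_q>x),$$
$$\limsup\Pr(\rho_m>xt_*)\le\Pr(S_q>x).$$

Since $\pi(|X|<Km/2)\to0$, the first inequality bounds the distance to stationarity from below. The second bounds it from above, by Lemma A.2 and $\log(mK)=o(t_*)$. Apply them at $x(1+\eta)$ and $x(1-\eta)$, pass to discrete steps, and let $\eta\to0$. As $\bar x$ was arbitrary, this proves the theorem. ∎

## D Details on Observed $k$-IGT

### D.1 Proof of Proposition 2.2

Suppose the partner has defected in every round so far, and that at least two rounds have been played. Let $P$ be the probability that it never cooperates. Either the game now ends, or it continues and the partner defects again. The latter requires that the initiator defected in the current round and is not forgiven. Hence
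$$P=(1-\delta)+\delta(1-g)(1-g')P.$$
Conditioning on the first round gives
$$\chi=(1-s)\big[(1-\delta)+\delta(1-s)(1-g')P\big],$$
which is the stated formula. The remaining claims follow by differentiation and substitution. ∎

### D.2 Proof of Theorem 2.5

The function (1) is a kernel, since $\beta\le D\le1-\alpha$. As $\delta\to1$, we have $D(0,0)\to\beta+\gamma(1-s)^2$, which proves (i).

For (ii), $D(0,0)\ge\beta+\gamma(1-s)^2>\frac12$ for every $\delta$. With $v=\delta\hat gu/(1-\delta)$,
$$D(u,0)=\beta+\gamma(1-s)(1-\delta)+\frac{\gamma\delta(1-s)^2}{1+v}.$$
For each $u>0$ this tends to $\beta$ as $\delta\to1$. Bounded convergence gives $\Delta_0\to\operatorname{logit}\beta<0$. The same substitution in the integral for $B$ gives
$$\frac{B}{1-\delta}\longrightarrow\frac1{\hat g}\int_0^\infty\max\Big\{0,\ \operatorname{logit}\Big(\beta+\frac{\gamma(1-s)^2}{1+v}\Big)\Big\}\,dv\in(0,\infty).$$

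For the parameters in (iii), $D(1,0)>0.504$ and $D(0,1)<0.452$. Monotonicity gives $\Delta_0>0>\Delta_1$, and these inequalities persist under small perturbations.

For (iv), the bound $1-\delta(1-g)(1-g')\ge g'$ gives $\chi(g,g')\le(1-\delta)/g'$. The new kernel thus satisfies $D(0,0)\le\beta+\gamma(1-\delta)/g_0<\frac12$. ∎

### D.3 Proof of Theorem 2.6

Consider a finite game in which a GTFT partner never cooperates. The same sequence of moves has positive probability against AD, so a faithful rule must move down after it. Its probability of moving down is therefore at least $D(u,v)$ for all levels. By Lemma A.1, the population under this rule is dominated by observed $k$-IGT. It suffices to treat the latter.

We have $D(0,0)>\frac12$. Choose $\eta\in(0,\frac14)$ such that $a=D(\cdot,0)-2L\eta$ is positive, and exceeds $\frac12$ on $[0,\eta]$. Let $W_i$ be $a$-walks started from $0$ on the agents' clocks. By (3), $X\le W$ up to the first time that $|X|>\eta Km$.

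By (5), the mean time for $W_i$ to reach level $\lfloor\eta K/2\rfloor$ is at least $e^{3cK}$ for some $c>0$. By (6), it does so before time $2e^{cK}$ with probability at most $2e^{-2cK}$. By Markov's inequality, at most $\eta m/2$ of the walks do so, except with probability $4e^{-2cK}/\eta$. On this event $|W|\le\eta Km$ throughout, and hence the same holds for $|X|$. Passing to discrete steps and decreasing $c$ completes the proof. ∎

### D.4 Proof of Corollary 2.7

The payoff formulas in Appendix B of [ACKL24] give
$$\partial_gf(g,\mathrm{AC})=0,\qquad \partial_gf(g,\mathrm{AD})=-\frac{\mathsf c\delta}{1-\delta},$$
$$\partial_gf(g,g')=\frac{(1-s)\,\delta\,\big(1+\delta(1-g')\big)\big(\mathsf b\delta(1-g')-\mathsf c\big)}{\big(1-\delta^2(1-g)(1-g')\big)^2}.$$
For every $\mu$, the derivative of $g\mapsto\mathbb E_{S\sim\hat\mu}f(g,S)$ is therefore bounded above. It is also at least
$$\gamma(1-s)\delta\big(\mathsf b\delta(1-\hat g)-\mathsf c\big)-\frac{\beta\mathsf c\delta}{1-\delta},$$
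which is positive by assumption. Consequently, $\operatorname{gap}(\mu)$ lies between two positive constant multiples of $\hat g-\mathbb E_{g\sim\mu}[g]$. The claims now follow from the last assertion of Theorem 2.4 and from Theorem 2.6. ∎
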